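# Trees that meet every cycle: Hardness beyond 2 and a 4-approximation for connected feedback vertex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *feedback tree* of a connected graph is a tree whose vertices meet every cycle. Finding a cheapest one under unit edge costs is the *connected feedback vertex set* problem. With arbitrary costs, the problem contains both minimum cost tree cover and weighted feedback vertex set, each of which is approximable within a factor of 2.

We show that this factor does not survive the combination. Assuming the Unique Games Conjecture, connected feedback vertex set is NP-hard to approximate within any constant below 15/7, even in simple unweighted graphs. We also give a deterministic polynomial-time 4-approximation for arbitrary nonnegative edge costs. When the solution must be a subtree of a prescribed spanning tree, we give a 2-approximation, which is best possible under the same conjecture.

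## 1 Introduction

Let $G=(V,E)$ be a connected graph on $n$ vertices with a nonnegative integer cost $l_e$ on each edge. We allow loops and parallel edges, which form cycles of length one and two. A loop adds 2 to the degree of its vertex. A tree $T$ in $G$, possibly a single vertex, is a *feedback tree* if $G-V(T)$ is acyclic. The *minimum cost feedback tree* problem asks for one of least total edge cost. It has three familiar special cases.

- With unit costs, it is *connected feedback vertex set* (CFVS).
- With every edge doubled, it is the *minimum cost tree cover* problem of Arkin, Halldórsson and Hassin [1], where $V(T)$ must be a vertex cover.
- Add a vertex carrying a loop, join it to each $v$ at cost $w_v$, and make the original edges prohibitively expensive. This gives *weighted feedback vertex set*.

Weighted vertex cover and weighted feedback vertex set both have 2-approximations [4, 2, 5], and these are optimal under the Unique Games Conjecture (UGC) [14, 15]. For vertex cover, requiring connectivity does not change this threshold. Savage [22] showed this for unit costs. For arbitrary edge costs, after ratios of 3.55 [1] and 3 [9, 16], Fujito [10] reached 2 by trimming leaves from a minimum spanning tree (MST).

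It is natural to ask whether the same holds for feedback vertex set. An MST is no longer a good starting point. Take a long cycle of unit edges, raise the cost of one edge $uv$ to 2, and put loops at $u$ and $v$. The optimum is 2, but nothing can be trimmed from the MST.

CFVS has an approximation scheme in planar graphs [12] and is fixed-parameter tractable [18]. Ramanujan gave an approximate kernel of polynomial size [20], and later approximate compressions for other connected deletion problems [21]. For general graphs we know of no published constant ratio, and of no lower bound beyond the factor 2 inherited from vertex cover.

In this paper we answer the question in the negative, and show that the loss is small.

1. Under the UGC, CFVS is NP-hard to approximate within $15/7-\delta$ for every $\delta>0$. The same holds for connected deletion to any proper minor-closed class containing all forests (Theorem 11).
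2. Minimum cost feedback tree, and hence CFVS, has a deterministic polynomial-time 4-approximation (Theorem 6).
3. The cheapest feedback tree inside a *given* spanning tree can be approximated within 2 (Theorem 13).

Thus the hardness beyond 2 comes from having to choose which tree to trim.

### 1.1 Bidirected Formulation

By trying all vertices, we may fix a root $r$ that belongs to an optimal tree. An *$r$-feedback tree* is a feedback tree containing $r$. For a function $f$ and a set $U$, we write $f(U)=\sum_{u\in U}f(u)$.

For $X\subseteq V$ with $r\in X$, let $K(X)$ be the *2-core* of $G-X$, that is, its largest subgraph of minimum degree at least 2. It contains every cycle of $G-X$, and every path of $G-X$ whose two ends lie in $K(X)$. Let $q_X$ be its number of components, and put
$$
b_X(v)=\begin{cases}\deg_{K(X)}(v)-2&\text{if } v\in K(X),\\ 0&\text{otherwise.}\end{cases}
$$
Each $b_X(v)$ is a nonnegative integer that does not increase when $X$ grows.

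The next inequality is a version, for connected pieces, of the degree inequality used for feedback vertex set in [2, 8].

**Lemma 1.** *Let $T$ be an $r$-feedback tree, let $r\in X\subseteq V$, and let $p$ be the number of components of $T-X$ that meet $K(X)$. Then*
$$p+b_X(V(T))\ \ge\ \tfrac12 b_X(V)+q_X .$$

*Proof.* Write $b=b_X$. A component of $T-X$ meets at most one component of $K(X)$, and meets it in a tree. Fix a component $K$ of $K(X)$, and let $P_1,\dots,P_j$ be the vertex sets of these trees in $K$. Since $K$ contains a cycle, $j\ge1$. It suffices to show that
$$\sum_{i=1}^j\bigl(b(P_i)+1\bigr)\ \ge\ \tfrac12b(V(K))+1 .$$

This is clear if the $P_i$ cover $K$. Otherwise, note that $|E(K)|-|V(K)|=\frac12b(V(K))$. The number of edges of $K$ with an end in $P_i$ is at most
$$\sum_{v\in P_i}\deg_K(v)-(|P_i|-1)=b(P_i)+|P_i|+1 .$$
So deleting all the $P_i$ lowers the number of edges minus the number of vertices by at most $\sum_i(b(P_i)+1)$. What remains is a nonempty forest, for which this difference is at most $-1$. □

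Replace each non-loop edge by two opposite arcs of the same cost. Let $\delta^-(S)$ and $\delta^+(S)$ be the sets of arcs entering and leaving $S$. Our relaxation, with a variable $x_a$ for each arc and $y_v$ for each vertex, is
$$
\text{(P)}\qquad
\begin{array}{llll}
\min & l^Tx\\
\text{subject to:} & x(\delta^-(S))\ge y_v & \forall\, v\in S\subseteq V-\{r\} & (1)\\[2pt]
& x(\delta^+(X))\ge q_X+\sum_{v}b_X(v)\,(\tfrac12-y_v) & \forall\, X\subseteq V,\ r\in X & (2)\\[2pt]
& 0\le x\le 1,\quad 0\le y\le 1.
\end{array}
$$

To see that (P) is a relaxation, direct an $r$-feedback tree $T$ away from $r$, and let $x$ and $y$ indicate its arcs and vertices. Constraint (1) is immediate. Every component of $T-X$ is entered by an arc of $T$ leaving $X$, so (2) follows from Lemma 1.

### 1.2 Entering Arcs vs. Leaving Arcs

As in the LP algorithms for tree cover [9, 16], we commit to every vertex with $y_v\ge1/2$. Here those vertices need not meet all cycles, and there may be none of them.

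We therefore grow clusters by the prize-collecting method of Goemans and Williamson [11]. The prizes are not given in advance. Each uncommitted vertex earns its prize during the run, at rate $b_X(v)$, where $X$ is the union of the clusters that contain a committed vertex.

A lower bound based on (1) counts only the arcs that enter a cluster. The arcs that leave it cross the same dual variable, so they can be counted in addition. Entering arcs pay $y_v$ for each unit that $v$ spends on growth. By (2), leaving arcs pay $\frac12-y_v$ for each unit that $v$ earns. Every unit of growth is thus paid at rate $1/2$, however small $y_v$ is.

## 2 Algorithm

Procedure FT (Fig. 1) takes $y\in[0,1]^V$ and returns an $r$-feedback tree. Section 4 explains how $y$ is obtained.

The procedure grows a spanning forest $A$. The vertex sets of its components are called *clusters*. A cluster is *heavy* if it meets
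$$H=\{r\}\cup\{v: y_v\ge 1/2\},$$
and *light* otherwise. Each cluster $S$ has a dual variable $z_S$, which keeps its value after $S$ is merged into a larger cluster. Each light cluster also has a *budget*. Let $\delta(S)$ be the set of edges with exactly one end in $S$. An edge $e$ is *tight* if $\sum_{S:e\in\delta(S)}z_S=l_e$.

> 1. Let $A$ have no edges, and set all duals and budgets to 0.
> 2. For $i=1,2,\dots$ do
>    - 2-1. While a tight edge joins two clusters, add it to $A$. If the merged cluster is light, its budget is the sum of the two budgets.
>    - 2-2. If only one cluster remains, set $N\leftarrow i-1$ and go to Step 3.
>    - 2-3. Let $X_i$ be the union of the heavy clusters, and write $b_i=b_{X_i}$ and $q_i=q_{X_i}$. A cluster $S$ is *active* if it is heavy, or has positive budget, or has $b_i(S)>0$.
>    - 2-4. (*Phase $i$.*) Raise $z_S$ at unit rate for every active cluster $S$. Change the budget of every active light cluster $S$ at rate $b_i(S)-1$. Stop when an edge between two clusters becomes tight or a positive budget falls to 0. Let $\Delta_i$ be the duration of the phase.
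> 3. Set $T\leftarrow A$. For $i=N,N-1,\dots,1$ do
>    - 3-1. While some inactive cluster $S\subseteq V(T)$ of phase $i$ is left by exactly one edge of $T$, and $T-S$ is a feedback tree, set $T\leftarrow T-S$.
>    - 3-2. Let $T_i$ denote the current tree.
> 4. Output $T$.
>
> Figure 1: Procedure FT

Budgets never become negative. Indeed, $b_i(S)$ is an integer, so a budget decreases only when $b_i(S)=0$, and such a light cluster is active only while its budget is positive. Since $b_i$ is nonincreasing in $i$, an inactive cluster stays inactive until it is merged.

The root cluster is always active and $G$ is connected, so every phase ends. It ends with a merger or a deactivation, and at most $2n-1$ clusters ever appear. Hence $N<3n$. Each $\Delta_i$ is a budget, the slack of an edge, or half of such a slack. All numbers therefore have polynomial length, and FT runs in polynomial time.

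Every cluster induces a subtree of $A$, and the partitions into clusters become coarser as $i$ grows. So $T_i$ is an $r$-feedback tree whose vertex set is a union of clusters of phase $i$. A cluster deleted in iteration $j\ge i$ of Step 3 is disjoint from $X_j\supseteq X_i$. Consequently,
$$X_i\subseteq V(T_i).\tag{3}$$

## 3 Dual Solution and its Value

For $U\subseteq V$, let $m_i(U)$ be the number of active clusters of phase $i$ that lie in $U$ and do not contain $r$. Put
$$Z=\sum_{S\not\ni r}z_S=\sum_i\Delta_i\,m_i(V),\qquad Q=\sum_i\Delta_i\,q_i .$$

**Lemma 2.** *If $S$ is a light cluster of phase $j$, then*
$$\sum_{i\le j}\Delta_i\,m_i(S)\ \le\ \sum_{i\le j}\Delta_i\,b_i(S),$$
*with equality if $S$ is inactive in phase $j$.*

*Proof.* In each phase $i\le j$, the set $S$ is a union of light clusters, and $b_i$ vanishes on the inactive ones. Their total budget therefore changes at rate $b_i(S)-m_i(S)$. So the right side minus the left side is the budget of $S$ at the end of phase $j$. □

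**Lemma 3.** *Run FT on $y$. Suppose that $x\ge0$, and that $(x,y)$ satisfies (1) for all clusters $S\not\ni r$ of the run and (2) for $X_1,\dots,X_N$. Then $l^Tx\ge Z/2+Q$.*

*Proof.* The procedure maintains $\sum_{S:e\in\delta(S)}z_S\le l_e$ for every edge $e$. Hence
$$l^Tx\ \ge\ \sum_S z_S\,x(\delta^-(S))+\sum_S z_S\,x(\delta^+(S)).\tag{4}$$
For $v\notin H$, let $g_v=\frac12-y_v>0$ and $a_v=\sum_i\Delta_ib_i(v)$. For a light cluster $S$, let $g_S=\min_{v\in S}g_v$.

*Entering arcs.* By (1), $x(\delta^-(S))\ge\frac12$ for a heavy cluster $S\not\ni r$, and $x(\delta^-(S))\ge\frac12-g_S$ for a light cluster. So the first sum in (4) is at least
$$Z/2-\sum_{S\text{ light}}z_S\,g_S .$$

*Leaving arcs.* In phase $i$ the heavy clusters are all active, and they partition $X_i$. Also, $b_i$ vanishes on $H$. By (2), the second sum in (4) is at least
$$\sum_i\Delta_i\,x(\delta^+(X_i))\ \ge\ Q+\sum_{v\notin H}a_v\,g_v .$$

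It remains to show that $\sum_{S\text{ light}}z_Sg_S\le\sum_{v\notin H}a_vg_v$. Fix $\lambda>0$, and consider the light clusters with $z_S>0$ and $g_S\ge\lambda$. They form a laminar family. Its maximal members are disjoint subsets of $\{v\notin H:g_v\ge\lambda\}$.

For each maximal member $S$, apply Lemma 2 to the last phase in which $S$ is a cluster. This gives $\sum_{S'\subseteq S}z_{S'}\le a(S)$. Therefore
$$\sum_{S\text{ light}:\,g_S\ge\lambda}z_S\ \le\sum_{v\notin H:\,g_v\ge\lambda}a_v .$$
Integrating over $\lambda>0$ finishes the proof. □

## 4 Approximation Ratio

Let $U_i=V-V(T_i)$. Contract each cluster of phase $i$ in $T_i$ to a node, and let $\ell_i$ be the number of inactive leaves of the resulting tree. These leaves were kept in order to meet cycles. We charge them to the vertices that were trimmed away.

**Lemma 4.** *For every phase $i$, $\ell_i\le b_i(U_i)+q_i$.*

*Proof.* Let $S$ be an inactive leaf. Step 3 did not delete it, so some cycle $C_S$ avoids $V(T_i)-S$. This cycle meets $S$, because $T_i$ is a feedback tree. By (3) it avoids $X_i$, so it lies in $K=K(X_i)$.

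Let $J$ be the union of the cycles $C_S$. Each of them has a vertex, and hence an edge, that lies on none of the others. They are thus linearly independent, and $\ell_i$ is at most the cycle rank of $J$.

Every vertex of $J$ lies in $U_i$ or in an inactive cluster, and $b_i$ vanishes on inactive clusters. Hence $b_i(V(J))\le b_i(U_i)$.

Consider a component $J'$ of $J$, and let $\beta=b_i(V(J'))$. Its cycle rank is
$$1+\tfrac12\sum_{v\in V(J')}(\deg_J(v)-2).$$
If $J'$ is an entire component of $K$, this equals $1+\beta/2$. There are at most $q_i$ such components. Otherwise some vertex of $J'$ has smaller degree in $J$ than in $K$. Then $\beta\ge1$, and the rank is at most $1+(\beta-1)/2\le\beta$. Summing over the components of $J$ proves the lemma. □

**Lemma 5.** *The output $T$ of FT satisfies $l(T)\le 2Z+Q$.*

*Proof.* All edges of $T$ are tight, and $T\subseteq T_i$ for each $i$. So
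$$l(T)\ \le\ \sum_i\Delta_i\sum_{S\text{ active in phase }i}|\delta(S)\cap E(T_i)| .$$

The contracted tree of phase $i$ has $m_i(V(T_i))+1$ active nodes, including the root. Suppose it has $h$ inactive nodes. Its degrees sum to $2m_i(V(T_i))+2h$, and the inactive nodes account for at least $2h-\ell_i$ of this. The inner sum above is therefore at most $2m_i(V(T_i))+\ell_i$. By Lemma 4,
$$l(T)\ \le\ 2\sum_i\Delta_i\,m_i(V(T_i))+\sum_i\Delta_i\,b_i(U_i)+Q .$$

The set $U_i$ is the disjoint union of the clusters deleted in iterations $j\ge i$ of Step 3. A cluster deleted in iteration $j$ is inactive in phase $j$, so Lemma 2 holds for it with equality. Adding these equalities over all deleted clusters gives
$$\sum_i\Delta_i\,b_i(U_i)=\sum_i\Delta_i\,m_i(U_i).$$
The lemma follows, since $m_i(V(T_i))+m_i(U_i)=m_i(V)$. □

Under the hypothesis of Lemma 3 we now have $l(T)\le4\,l^Tx$. That hypothesis involves only polynomially many constraints. We can therefore use the round-or-cut method [7], without a separation algorithm for all of (2).

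**Theorem 6.** *The minimum cost feedback tree problem has a deterministic polynomial-time 4-approximation algorithm. So does connected feedback vertex set.*

*Proof.* Fix $r$ and an integer $B\ge0$. Let $P_B$ be the polytope defined by the constraints of (P) together with $l^Tx\le B$. Each of these inequalities has polynomial encoding length.

Run the ellipsoid method for deciding whether $P_B$ is nonempty [13], and answer a query $(x,y)$ as follows. Check the bounds on the variables and the inequality $l^Tx\le B$. If they hold, run FT on $y$ and check the constraints named in Lemma 3. If any check fails, return the violated inequality. Otherwise stop and report success. By Lemmas 3 and 5, the tree found then costs at most $4B$.

Until it stops, this routine answers as a correct separation oracle would. In polynomial time we therefore either succeed or learn that $P_B$ is empty. In the latter case every $r$-feedback tree costs more than $B$.

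The run with $B=l(E)$ succeeds. Binary search finds a successful $B$ such that either $B=0$ or $P_{B-1}$ is empty. Costs are integers, so this $B$ is at most the minimum cost of an $r$-feedback tree. We output the best tree over all roots.

For CFVS use unit costs. A tree has one more vertex than edges, and $4k+1\le4(k+1)$. □

Running FT on an optimal solution of (P) gives the following.

**Corollary 7.** *Some $r$-feedback tree costs at most 4 times the optimal value of (P).*

## 5 Hardness Beyond 2

All graphs in this section are simple and unweighted. We reduce from the following result.

> **Bansal and Khot [3].** Assume the UGC. For every $\varepsilon>0$, it is NP-hard to distinguish the following two cases for a graph $D$ on $k$ vertices.
> - YES: $D$ has two disjoint independent sets $I_0,I_1$, each of size at least $(\frac12-\varepsilon)k$.
> - NO: every independent set of $D$ has size at most $\varepsilon k$.

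We use $D$ to decide whether a solution needs half of certain terminals or nearly all of them. The terminals sit in a gadget in which connecting all of them costs more than twice as much as connecting a suitable half.

Let $\Gamma$ consist of a 4-cycle $s_1s_2s_3s_4$ and two paths $s_1t_1t_3s_3$ and $s_2t_2t_4s_4$. It has 8 vertices and 10 edges. Partition its vertices into the four *color classes* $\{s_i,t_{i+1}\}$, with indices modulo 4.

**Lemma 8.** *Each color class of $\Gamma$ is independent, is incident with five edges, and meets every cycle. Every vertex cover of $\Gamma$ has at least five vertices.*

*Proof.* Shifting all indices by one is an automorphism, so consider $\{s_1,t_2\}$. These two vertices are nonadjacent and have degrees 3 and 2. The only cycle of $\Gamma-s_1$ is $s_2s_3s_4t_4t_2$, which contains $t_2$.

An independent set of size four would contain one of $t_1,t_3$, one of $t_2,t_4$, and two opposite vertices of the 4-cycle. But $\{s_1,s_3\}$ excludes both $t_1$ and $t_3$, while $\{s_2,s_4\}$ excludes both $t_2$ and $t_4$. So every independent set has at most three vertices. □

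Identify the four colors with the elements of $\mathbb F_2^2$. For an edge $e$ of $\Gamma$, let $L_e=\{c,c+d\}$ be the set of colors of its ends, where $d\ne0$. Choose $j(e)\in\{1,2\}$ such that the $j(e)$-th unit vector differs from $d$. Then *flipping coordinate $j(e)$ exchanges $L_e$ with its complement*.

Subdivide every edge of $\Gamma$ once to obtain $\Gamma^*$, as in the usual reduction from vertex cover to Steiner tree [6]. Call the original vertices *hubs* and the new ones *terminals*. Given $D$, construct $G$ as follows.

- Take a copy of $\Gamma^*$ for each ordered pair $\pi\in V(D)^2$. Let $e_\pi$ be the terminal of this copy that subdivides $e$.
- Add a vertex $r$ adjacent to all hubs.
- Join $e_\pi$ and $e_{\pi'}$ by a new path with $18k^2$ inner vertices whenever the $j(e)$-th entries of $\pi$ and $\pi'$ are adjacent in $D$ and their other entries are equal. Call these paths *links*.

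**Lemma 9.** *In the YES case, $G$ has a connected feedback vertex set of size at most $1+(7+72\varepsilon)k^2$.*

*Proof.* Give the color $(c_1,c_2)$ to each pair in $I_{c_1}\times I_{c_2}$. At most $4\varepsilon k^2$ pairs remain uncolored. Let $F$ consist of $r$, all 18 vertices of each uncolored copy, and, in each colored copy, the two hubs of its color together with their five adjacent terminals. Then $G[F]$ is connected, and $|F|$ is within the stated bound.

Consider a link between $e_\pi$ and $e_{\pi'}$. If either pair is uncolored, the link has an end in $F$. Otherwise, as $I_0$ and $I_1$ are independent, the two colors differ exactly in coordinate $j(e)$. One of them then lies in $L_e$, so again the link has an end in $F$.

Hence no cycle of $G-F$ uses a link, and any such cycle lies within one colored copy. Lemma 8 excludes this. □

Let $\mathcal C$ be a *proper* minor-closed class, meaning one that does not contain all graphs. There is a constant $\chi$ such that every graph in $\mathcal C$ is $\chi$-colorable [17]. Put $\eta=10(\chi+1)\varepsilon$, and assume $\eta\le1/2$.

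**Lemma 10.** *In the NO case, every set $F$ with $G[F]$ connected and $G-F\in\mathcal C$ has size at least $15(1-\eta)k^2$.*

*Proof.* We may assume $|F|<18k^2$, so that no path in $G[F]$ traverses an entire link. Since $G[F]$ is connected, a link with neither end in $F$ is disjoint from $F$, unless $F$ lies inside that link.

Fix $e$, and fix the entry of $\pi$ in the coordinate other than $j(e)$. The resulting $k$ terminals $e_\pi$ and their links form a subdivision of $D$. Those outside $F$ correspond to an induced subgraph of $D$ which, after deleting at most one edge, is a minor of $G-F$. This subgraph is $(\chi+1)$-colorable, so it has at most $(\chi+1)\varepsilon k$ vertices.

Sum over the at most $10k$ choices. All but $\eta k^2$ copies have all ten of their terminals in $F$. Call such copies *full*. There are at least two of them, because $k\ge1/\varepsilon$ in the NO case.

Each terminal of a full copy is thus joined to another copy by a path in $G[F]$. That path cannot traverse a link, so its second vertex is a hub adjacent to the terminal. The hubs of $F$ in a full copy therefore form a vertex cover of $\Gamma$. By Lemma 8, each full copy contains at least $10+5$ vertices of $F$. □

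A *pseudoforest* is a graph with at most one cycle in each component.

**Theorem 11.** *Assume the UGC, and let $\mathcal C$ be a proper minor-closed class containing all forests. For every $\delta>0$, it is NP-hard to approximate within $15/7-\delta$ the minimum size of a set $F$ such that $G[F]$ is connected and $G-F\in\mathcal C$. In particular, this holds for connected feedback vertex set. If $\mathcal C$ contains all pseudoforests, then $15/7$ can be replaced by $9/4$.*

*Proof.* Graphs $D$ of bounded size can be decided directly, so we may take $k$ large. The first assertion then follows from Lemmas 9 and 10 by taking $\varepsilon$ small.

For the last assertion, use $\Gamma=K_4$ with one vertex of each color. In Lemma 9, a colored copy now contributes one hub and three terminals. What remains of it is a 6-cycle, so $G-F$ is a pseudoforest. In Lemma 10, a full copy contributes six terminals and at least three hubs. The numbers 7 and 15 thus become 4 and 9. □

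## 6 Trimming a Prescribed Tree

We return to multigraphs with edge costs. A spanning tree $A$ of $G$ is now part of the input, and the feedback tree must be a subtree of $A$. We extend the local ratio algorithm of Bafna, Berman and Fujito [2], from which we take the idea of treating semidisjoint cycles separately.

Root $A$ at $r$. A vertex set is *closed* if it induces a subtree of $A$ containing $r$. Unions and intersections of closed sets are closed. A *solution* is a closed set $F$ with $G-F$ acyclic.

For a closed set $X$, call the vertex sets of the components of $A-X$ *branches*. The *top* of a branch is its vertex nearest to $r$. A closed set meets a branch exactly when it contains its top.

A solution $F\supseteq X$ is *$X$-minimal* if $F-B$ is not a solution for any branch $B$ that $F$ meets. For each such $B$ there is then a cycle $C_B$ that meets $F$, but only inside $B$. This cycle lies in $K(X)$.

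**Lemma 12.** *Suppose that $X$ is closed and $G-X$ has a cycle. In polynomial time one can find $\mu>0$ and $u:V-X\to\mathbb Z_{\ge0}$, with $u(V-X)\le 2|E|+n$, such that*

- *$u(F-X)\ge\mu$ for every solution $F\supseteq X$, and*
- *$u(F-X)\le2\mu$ for every $X$-minimal solution $F$.*

*Proof.* Write $K=K(X)$ and $b=b_X$. Each branch $B$ that meets $K$ does so in a subtree of $A$. Contract the edges of these subtrees, keeping all other edges, to obtain a multigraph $\hat K$. The node $B$ has degree $b(B)+2$ in $\hat K$. A cycle of $\hat K$ is *semidisjoint* if at most one of its nodes has degree above 2. In particular, every loop is semidisjoint.

**Case 1: $\hat K$ has a semidisjoint cycle.** Let $u$ be 1 on the tops of the branches on this cycle and 0 elsewhere, and let $\mu=1$. The union of these branches contains a cycle of $G$, which gives the lower bound.

The degree-2 nodes of the semidisjoint cycle are consecutive. Their vertices in $K$ form a connected set $W$ of vertices of degree 2, so a cycle of $K$ that meets $W$ contains all of $W$.

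Suppose an $X$-minimal solution $F$ met two of these branches, $B$ and $B'$. The cycle $C_{B'}$ shows that $F$ has a vertex in $B'\cap W$. The cycle $C_B$ meets $W$, so it passes through that vertex, a contradiction. Hence $F$ meets at most one of the degree-2 nodes, and $u(F-X)\le2$.

**Case 2: $\hat K$ has no semidisjoint cycle.** Let $u(v)=b(v)+1$ if $v$ is the top of a branch, and $u(v)=b(v)$ otherwise. Let $\mu=\frac12b(V)+q_X$. Lemma 1 gives the lower bound.

Let $F$ be $X$-minimal, and suppose that it meets $p$ branches. It suffices to prove $p\le b(V-F)$, for then $u(F-X)=b(F)+p\le b(V)\le2\mu$.

Let $B$ be one of these $p$ branches. Since $\hat K$ has no loop, $C_B$ is not contained in $B$, so it has a vertex outside $F$. Some component $R$ of the forest $K-F$ is therefore joined to $F\cap B$ by at least two edges of $K$. Assign $B$ to $R$. Exactly $b(R)+2$ edges of $K$ leave $R$.

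Suppose $b(R)=0$. Then $R$ is a path of degree-2 vertices with both ends attached to $B$, and it forms a cycle with a path of $A$ in $B\cap K$. Any other branch that meets $R$ meets $K$ only inside $R$, so it has degree 2 in $\hat K$. The uncontracted edges of this cycle then contain a semidisjoint cycle of $\hat K$, a contradiction.

So $b(R)\ge1$, and at most $\lfloor(b(R)+2)/2\rfloor\le b(R)$ branches are assigned to $R$. Summing over $R$ gives $p\le b(V-F)$. □

**Theorem 13.** *Given a spanning tree $A$ of $G$, one can find in polynomial time a feedback tree contained in $A$ whose cost is at most twice the minimum among such trees. Under the UGC, achieving any smaller constant is NP-hard.*

*Proof.* Try every root $r$. We describe a recursive procedure. Its input is a closed set $X$ and weights $w$ on $V-X$, possibly negative, such that
$$w(Y-X)\ge0\quad\text{for every closed }Y\supseteq X.\tag{5}$$
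It returns a solution $F\supseteq X$ with $w(F-X)\le2w(F^*-X)$ for every solution $F^*\supseteq X$. The first call has $X=\{r\}$, with $w(v)$ equal to the cost of the edge from $v$ to its parent.

If $G-X$ is acyclic, return $X$. The guarantee then follows from (5). Otherwise proceed as follows.

1. Take $u$ from Lemma 12. Among the closed sets $Y\supseteq X$ with $u(Y-X)>0$, choose one minimizing $\Delta=w(Y-X)/u(Y-X)$.
2. Put $w'=w-\Delta u$, and compute a solution $F$ recursively from $(Y,w')$.
3. While $F$ meets a branch $B$ of $A-X$ for which $F-B$ is a solution, replace $F$ by $F-B$. Return $F$.

We have $\Delta\ge0$. By the choice of $\Delta$, the pair $(X,w')$ satisfies (5), and $w'(Y-X)=0$. Hence $(Y,w')$ satisfies (5) as well.

Apply the induction hypothesis to the solution $F^*\cup Y$. After Step 2,
$$w'(F-X)=w'(F-Y)\le2w'(F^*-Y)\le2w'(F^*-X),$$
where the last inequality is (5) for the closed set $F^*\cap Y$.

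Step 3 does not increase $w'(F-X)$, because $X\cup(F\cap B)$ is closed. It makes $F$ an $X$-minimal solution, so $u(F-X)\le2u(F^*-X)$ by Lemma 12. Since $w=w'+\Delta u$, the guarantee follows.

To find $Y$, compute for each integer $j\le2|E|+n$ the least value of $w(Y-X)$ subject to $u(Y-X)=j$. This is a knapsack computation on the tree $A$. There are at most $n$ calls, and each multiplies the common denominator of the weights by at most $2|E|+n$. So the running time is polynomial.

Finally, when $A$ is a star whose center carries a loop, the problem is weighted feedback vertex set. That problem contains vertex cover, so the hardness follows from [15]. □

## 7 Final Remarks

Assuming the UGC and P $\ne$ NP, the best approximation ratio for connected feedback vertex set lies between $15/7$ and 4, with or without edge costs. This separates it from vertex cover, feedback vertex set and tree cover, for which the ratio is exactly 2. We have not determined the exact value. The upper bound loses one factor of 2 to the threshold $y_v\ge1/2$ and another to undirected cluster growth, and stronger Steiner tree methods might reduce the second.

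A recent preprint [19] announces that the factor 2 for vertex cover is optimal assuming only P $\ne$ NP. That would remove the UGC from Theorem 13. Theorem 11 needs the stronger gap of [3], with two disjoint independent sets, and it uses the conjecture only through that gap.

Unlike Fujito's algorithm for tree cover, ours calls the ellipsoid method. Procedure FT itself is combinatorial and depends on $y$ only through the set $H$. It would be interesting to choose $H$ combinatorially as well.
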